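\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}

\title{Greedification Can Lead to the Worst Policy\\ Even When Every Value Function Is Representable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms that alternate approximate on-policy evaluation with greedification can end up with the worst possible policy. The known examples use an approximator that misjudges some policy at states it seldom visits. We show that the same outcome occurs when the value function of \emph{every} policy is exactly representable at \emph{every} state. Under this assumption we give a linear example in which approximate policy iteration is optimal after one step, while approximate value iteration eventually selects only worst policies, from every initialization outside a single line. We then prove a counterpart for online Sarsa($\lambda$) and Q-learning, for every exploration rate $\epsilon\in(0,1)$ and every $\lambda<1$. With four features and small step-sizes, with high probability the weights stay bounded and all greedy policies from some episode onward have the worst return. This holds from the zero initialization, and from every initialization in a large ball apart from a thin neighbourhood of a plane. We also extend the known equivalence between the fixed points of approximate policy and value iteration. The extension shows that the failures found here have a different cause from the earlier ones: they come from an oscillation that greedification sustains.
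\end{abstract}

\section{Introduction}
When a value-based reinforcement learning (RL) algorithm produces a poor policy, it is natural to blame the function approximator. The classical counterexamples support this view. \citet{gordon96} found that Sarsa with aliased states can switch between policies forever, and \citet{defarias} found that approximate value iteration (AVI) may have no fixed point.

\citet{young} showed that the outcome can be as bad as possible. In their main example, approximate policy iteration (API) converges to the worst policy. They also proved that linear API and AVI have the same fixed points whenever each deterministic policy has a unique exact fit on the states it visits, and used this to carry the example over to AVI. For Q-learning and actor-critic they gave experimental evidence. Their construction relies on a fit that is exact along the current path and wrong elsewhere.

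We ask whether the worst case survives when this defect is removed, so that the approximator contains the entire value function of every policy. This is a strong assumption, often used to obtain positive results \citep{lattimore}. When the fit is unique, it turns API into exact policy iteration. Nevertheless, we prove that AVI (Theorem~\ref{thm:avi}), and Sarsa($\lambda$) and Q-learning (Theorem~\ref{thm:rl}), can be trapped permanently among the worst policies. Theorem~\ref{thm:rl} is our main result. It concerns the ordinary online algorithms, with sampled episodes and persistent exploration. Theorem~\ref{thm:avi} also settles a possibility raised by \citet{young}, that AVI has cycles which API lacks.

The closest later work is that of \citet{gopalan}. Using differential inclusions, they show that a linear version of DQN can converge almost surely to the worst of four policies. In a separate example they observe suboptimal limits when the optimal action-value function is representable. \citet{mehta} prove that, under the latter assumption, the projected Bellman equation of Q-learning can have a second solution; see also \citet{lim}. We impose a stronger assumption on the approximator than any of these examples and still obtain the worst return.

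Other failures with exact representations are known. The divergence examples of \citet{baird} and \citet{tvr96} weight states off-policy. Tabular Monte Carlo control with non-uniform starts can cycle, or stall at a point where actions tie \citep[Example~5.12]{ndp}; \citet{oliviers} and \citet{chen} give recent examples. Our results use on-policy data from one start state, and they include one-step methods, whose tabular versions are sound.

\section{Background}
We consider finite, undiscounted, episodic Markov decision processes (MDPs) in which every policy terminates. The action set $\mathcal A(s)$ may depend on the state, and all value functions are zero at termination. A policy $\pi$ has state values $v_\pi$, action values $q_\pi$, transition matrix $P_\pi$ and expected return $J(\pi)$. A \emph{worst policy} is one that minimizes $J$.

The on-policy distribution $\mu_\pi(s)$ is the expected number of visits to $s$ per episode, divided by the expected episode length $\E_\pi[T]$. It defines $\langle f,g\rangle_\pi=\sum_s\mu_\pi(s)f(s)g(s)$ and the seminorm $\|\cdot\|_\pi$.

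Let $\F$ be a class of state-value functions and $B^\star$ the Bellman optimality operator. Given $v_k\in\F$, let $\pi_k$ be the deterministic policy that is greedy for a one-step look-ahead on $v_k$, with a fixed rule for ties. The two dynamic programming algorithms are
\[
\text{API: } v_{k+1}\in\argmin_{f\in\F}\|f-v_{\pi_k}\|_{\pi_k},
\qquad
\text{AVI: } v_{k+1}\in\argmin_{f\in\F}\|f-B^\star v_k\|_{\pi_k}.
\]
We call $v$ a \emph{fixed point} if it is one of the minimizers when $v_k=v$.

The class $\F$ is \emph{on-policy realizable} if, for each deterministic $\pi$, some $f\in\F$ has $\|f-v_\pi\|_\pi=0$. \citet{young} assume this together with uniqueness of the fitting weights. The class is \emph{all-policy realizable} if $v_\pi\in\F$ for every stationary policy, deterministic or stochastic. For a class of action-value functions, this means that it contains every $q_\pi$.

The RL algorithms use $\hat q(s,a)=\theta\cdot x(s,a)$ and act $\epsilon$-greedily. That is, they choose uniformly with probability $\epsilon$ and otherwise maximize the current estimate. After each transition of episode $k$, Sarsa($\lambda$) performs
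\[
\delta_t=R_{t+1}+\hat q(S_{t+1},A_{t+1})-\hat q(S_t,A_t),\qquad
\xi_t=\lambda\xi_{t-1}+x(S_t,A_t),\qquad
\theta\leftarrow\theta+\alpha_k\delta_t\xi_t,
\]
with $\xi_{-1}=0$. Q-learning has $\lambda=0$ and uses $\max_a\hat q(S_{t+1},a)$ in $\delta_t$. We write $\theta^{(k)}$ for the weights at the start of episode $k$. The step-sizes $\alpha_k\in(0,1]$ are deterministic, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

\section{The Issue with Greedification under an Exact Representation}
For a fixed policy, linear on-policy evaluation is stable in a norm determined by that policy \citep{tvr97}. Greedification changes the norm, and it chooses the new one by looking at the current error. It can therefore keep choosing the policy under which that error grows. We begin with a small example, which adapts the doubling device of \citet{tvr96} to on-policy weights.

\subsection*{Worst-Case Counterexample for Value Iteration}
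The start state $\mathsf A$ has eight actions $(i,\sigma,g)$, with $i\in\{1,2\}$, $\sigma\in\{-1,1\}$ and $g\in\{0,1\}$. Action $(i,\sigma,g)$ pays reward $g$ and enters its own path of four states, after which the episode ends. There are no other rewards or choices. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors of $\R^3$. State $\mathsf A$ has feature vector $\mathbf e_3$, and the states on the path have, in order,
\[
(2-g)\sigma\,\mathbf e_i,\qquad 0,\qquad \mathbf e_{3-i},\qquad (1+g)\,\mathbf e_i .
\]
Actions with $g=1$ are optimal and actions with $g=0$ are worst.

\begin{theorem}\label{thm:avi}
This linear class is all-policy realizable, and every policy has a unique weight vector with zero on-policy error. Moreover:

(i) API produces an optimal policy after one iteration, from any initialization.

(ii) From every initialization with $(\theta_1,\theta_2)\neq(0,0)$, AVI reaches a cycle of period two in finitely many iterations, and selects only worst policies from then on.
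\end{theorem}

\begin{proof}
Every state other than $\mathsf A$ has value zero, so the weights $(0,0,J(\pi))$ represent $v_\pi$. The features seen in any episode span $\R^3$, which gives uniqueness. The greedy action for these weights has $g=1$, which proves (i).

For (ii), let $m=\max(|\theta_1|,|\theta_2|)>0$. The look-ahead value of $(i,\sigma,g)$ is $g+(2-g)\sigma\theta_i$. A greedy action therefore has $\sigma\theta_i=m$. It has $g=1$ if $m<1$ and $g=0$ if $m>1$. The regression targets along its path are $0$, $\theta_{3-i}$, $(1+g)\theta_i$ and $0$. Hence the new weights are
\[
\theta_i'=0,\qquad \theta'_{3-i}=(1+g)\theta_i,\qquad \theta_3'=\max(1+m,2m).
\]
Thus $m$ doubles when $g=1$ and is unchanged when $g=0$. Since $g=1$ requires $m\le1$, it is chosen only finitely often. Afterwards $\theta_3=2m$, and one nonzero number moves back and forth between the first two coordinates.
\end{proof}

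The excluded initializations are those that are already exact at every state the look-ahead inspects. From these, one iteration necessarily yields the optimal value function.

\section{What Can Fixed Points Tell Us?}
In Theorem~\ref{thm:avi} the return settles but the policy does not. We now show that this is unavoidable, and along the way extend Proposition~1 of \citet{young} by dropping uniqueness and relaxing linearity.

We use a standard identity, the episodic form of the positivity behind on-policy TD \citep{tvr97}. For a function $e$, write $e_t=e(S_t)$, so that $e_T=0$. Telescoping gives
\begin{equation}\label{eq:dir}
\E_\pi[T]\,\langle e,e-P_\pi e\rangle_\pi=\tfrac12\,\E_\pi\Big[e_0^2+\sum_{t<T}(e_{t+1}-e_t)^2\Big].
\end{equation}
The right side is positive unless $\|e\|_\pi=0$. The support of $\mu_\pi$ is closed under the transitions of $\pi$, so by compactness
\[
\omega_\pi=\max\{\langle e,P_\pi e\rangle_\pi:\|e\|_\pi=1\}<1 .
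\]

\begin{proposition}\label{prop:fixed}
Let $\F$ be on-policy realizable.

(i) A fixed point of API is a fixed point of AVI.

(ii) The converse holds if $\F$ is convex. It holds for arbitrary $\F$ if $\omega_\pi<1/2$ for all deterministic $\pi$.

(iii) Suppose that $\F$ is linear and all-policy realizable, and that its features have full rank on the support of each $\mu_\pi$. If the policy of AVI is eventually constant, then that policy is optimal.
\end{proposition}

\begin{proof}
Let $\pi$ be the greedy policy of $v\in\F$ and put $e=v-v_\pi$. Then $B^\star v=v_\pi+P_\pi e$, and $v$ is a fixed point of API exactly when $\|e\|_\pi=0$.

(i) If $\|e\|_\pi=0$ then $\|P_\pi e\|_\pi=0$, so $v$ has zero loss in AVI.

(ii) Let $v$ be a fixed point of AVI. Suppose that some member of $\F$ equals $v_\pi+te$ on the support of $\mu_\pi$, where $0\le t<1$. Then $\|e-P_\pi e\|_\pi^2\le\|te-P_\pi e\|_\pi^2$, which rearranges to
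\[
(1+t)\|e\|_\pi^2\le2\langle e,P_\pi e\rangle_\pi\le2\omega_\pi\|e\|_\pi^2 .
\]
We may always take $t=0$, and for convex $\F$ we may take any $t<1$. Under either hypothesis $\|e\|_\pi=0$.

(iii) Let $\pi$ be the final policy and $\Pi$ the orthogonal projection onto $\F$ for $\langle\cdot,\cdot\rangle_\pi$. Eventually $v_{k+1}-v_\pi=\Pi P_\pi(v_k-v_\pi)$. If $e$ is a complex eigenvector of $\Pi P_\pi$ on $\F$ with eigenvalue $c$, then $|c|\,\|e\|_\pi^2\le\langle|e|,P_\pi|e|\rangle_\pi\le\omega_\pi\|e\|_\pi^2$. Hence $v_k\to v_\pi$. So $\pi$ is greedy for its own value function, and is optimal.
\end{proof}

The constant $1/2$ is sharp. In a one-action MDP with $\omega_\pi\ge1/2$, let $e$ attain the maximum and take $\F=\{v_\pi,v_\pi+e\}$. Then $v_\pi+e$ is a fixed point of AVI but not of API. For evaluation of a fixed policy, a related use of on-policy weights with nonlinear classes appears in \citet{vdl}.

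A similar statement holds for Sarsa, including at limits where actions tie. Call a policy \emph{$\epsilon$-soft} if it gives each action probability at least $\epsilon/|\mathcal A(s)|$.

\begin{proposition}\label{prop:sarsa}
Run Sarsa(0) with $\epsilon\in(0,1)$ and an all-policy realizable linear class, in an acyclic MDP whose states are all reachable. Almost surely, if the weights converge, then the limit represents the action values of an optimal $\epsilon$-soft policy.
\end{proposition}

\begin{proof}
Let $q$ be the limiting function. Let $v(s)$ be the mean of $q(s,\cdot)$ under an $\epsilon$-greedy choice; this is continuous in $q$ and does not depend on ties. Put $D(s,a)=\E[R_{t+1}+v(S_{t+1})\mid s,a]-q(s,a)$. Let $m_k(s,a)$ be the probability, given the past, that episode $k$ visits $(s,a)$.

The conditional mean of $\theta^{(k+1)}-\theta^{(k)}$ is $\alpha_k\big(\sum_{s,a}m_kDx+o(1)\big)$. The martingale remainder converges almost surely on the event that the weights are bounded. Since $\sum_k\alpha_k=\infty$, any limit point $m$ of the $\alpha$-weighted averages of the $m_k$ satisfies $\sum_{s,a}mDx=0$.

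Each $m_k$ satisfies the flow equations of the MDP and gives every action at least the share $\epsilon/|\mathcal A(s)|$ of the visits to $s$. For large $k$, actions that are not greedy for $q$ receive exactly this share. These linear constraints pass to $m$. Thus $m$ is positive, and is the visitation measure of a stationary policy $\pi$ that is $\epsilon$-greedy for $q$, with ties possibly randomized.

The function $e=q-q_\pi$ is in the span of the features, so $\sum_{s,a}mDe=0$. Also $D=P_\pi e-e$ for the chain on state-action pairs. Identity~\eqref{eq:dir} for that chain gives $e=0$. A policy that is $\epsilon$-greedy for its own action values is optimal among $\epsilon$-soft policies \citep[Section~5.4]{sb}.
\end{proof}

\section{Sarsa and Q-learning with an Exact Representation}
These propositions might suggest that small steps and steady exploration are enough for safety. The next theorem shows that they are not.

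\begin{theorem}\label{thm:rl}
Fix $\epsilon,\eta\in(0,1)$, and let the algorithm be Q-learning or Sarsa($\lambda$) with $\lambda\in[0,1)$. There are a deterministic acyclic MDP, four linearly independent features, a two-dimensional affine subspace $\mathcal P$ of their span, and a constant $C$ with the following properties.

(i) The class is all-policy realizable. The best return is $2$ and the worst is $0$.

(ii) Suppose that the initial estimate satisfies $\|\hat q\|_\infty\le1/\eta$ and has sup-norm distance at least $\eta$ from $\mathcal P$. This includes $\theta^{(0)}=0$. Then, with probability at least $1-C\sum_k\alpha_k^2$, the weights remain bounded and, from some episode onward, every greedy policy has return $0$.
\end{theorem}

For example, with $\alpha_k=1/(k+k_0)$ the probability tends to one as $k_0\to\infty$. The plane $\mathcal P$ passes through the action-value function that the algorithm is meant to find. The rest of this section proves the theorem.

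\subsection*{Worst-Case Counterexample for Online Learning}
Let $n$ be an integer, sufficiently large in terms of $\epsilon,\lambda,\eta$, and set
\[
K=n^2,\qquad L=n^8,\qquad \Lambda=\frac{L}{1-\lambda},\qquad \beta=\frac{\epsilon\Lambda}{12},\qquad M=2^n\Lambda .
\]
We name three of the weights, after rescaling, $y=\theta_1$, $b=\sqrt\beta\,\theta_3$ and $u=M\theta_4$. For $1\le i\le n$ and $0\le j\le n$, define
\[
d_i=2^{i-1-n},\qquad g_j=\sum_{i\le j}d_i=(2^j-1)2^{-n},\qquad
m_j=L-\frac{1}{1-\lambda}\Big(j-\frac1L\sum_{i=2}^{L^2+1}\lambda^i\Big).
\]

The start state $\mathsf A$ has actions $\mathsf l$ and $\mathsf r$. Table~\ref{tab} lists what follows each of them, and specifies the features by giving $\hat q$. A \emph{ramp} is a sequence of state-action pairs along which the coefficient $\phi$ moves in steps of $1/L$, both endpoints included. Choices occur only at $\mathsf A$, $\mathsf B$, $\mathsf C$ and $\mathsf D$. The only nonzero reward is $2-g_j\in(1,2]$, paid for action $j$ at $\mathsf D$.

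\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Branch & Pairs, in the order visited & Estimate $\hat q$\\
\midrule
Left & $(\mathsf A,\mathsf l)$ & $b$\\
 & state $\mathsf B$, action $+$ or $-$ & $\pm Ky$\\
\midrule
Right & ramp from $\phi=0$ to $-L$, starting with $(\mathsf A,\mathsf r)$ & $\theta_2+\phi y$\\
 & state $\mathsf C$, action $j\in\{0,\dots,n\}$ & $\theta_2-(L+j)y$\\
 & ramp from $\phi=-L$ to $L$ & $\theta_2+\phi y$\\
 & state $\mathsf D$, action $j\in\{0,\dots,n\}$ & $(L-j)y+(2-g_j)u$\\
 & state $\mathsf E_j$, reached by action $j$ at $\mathsf D$ & $m_jy$\\
 & ramp from $\phi=L$ to $0$ & $\phi y$\\
\bottomrule
\end{tabular}
\caption{The MDP of Theorem~\ref{thm:rl}. Each branch terminates after its last row.}
\label{tab}
\end{table}

For any policy, $q_\pi$ is represented by $y=b=0$, $u=1$ and $\theta_2=\sum_j\pi(j|\mathsf D)(2-g_j)$. Going left returns $0$, and going right returns more than $1$ and at best $2$. This proves part (i).

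Let $\bar g$ be the average of $g_0,\dots,g_n$. Put $\theta_2^*=2-\epsilon\bar g$ for Sarsa and $\theta_2^*=2$ for Q-learning. We write
\[
w=\theta_2-\theta_2^*,\qquad z=(y,w),\qquad \rho=|z|,\qquad \nu=|u-1|,\qquad y^-=\max(-y,0),
\]
and let $\mathcal P$ be the set of estimates with $z=0$.

The design is as follows. The ramps make TD updates rotate $z$ with very little damping. When $y<0$, the agent takes a poorer action at $\mathsf D$, and the lost reward pushes $y$ further down. This feeds the rotation, as in a classical self-excited oscillator. Greedification at $\mathsf B$ converts the oscillating error $y$ into a target proportional to $|y|$, which is the overestimation effect of \citet{thrun}. The weight $b$ averages this target and stays above the estimate for going right. State $\mathsf C$ cancels an extra term that the maximum in Q-learning creates at $\mathsf D$.

\subsection*{The Expected Update}
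From here on, constants in $O(\cdot)$ depend only on $\epsilon$ and $\lambda$. Constants denoted $C$ may also depend on $n$, $\eta$ and a bounded set of weights, but not on $k$ or the step-sizes. Let $\kappa=(1-\lambda)(1-\epsilon)$ for Sarsa and $\kappa=1$ for Q-learning.

\begin{lemma}\label{lem:drift}
Let $\theta^{(k)}$ lie in a bounded set. During episode $k$ the weights move by at most $C\alpha_k$. Given the past, the expected change in $(z,b,u)$ is within $C\alpha_k^2$ of $\alpha_k(\dot z,\dot b,\dot u)$, where
\begin{align*}
\dot z&=p\Lambda\,(-w-f,\;y)-(1-p)K^2(y,0)+O(n^2\rho+\Lambda\nu+\Lambda2^{-n}),\\
\dot b&=(1-p)\beta\,(\kappa K|y|-b),\\
\dot u&=-p\chi M^2(u-1),
\end{align*}
for some $p\in[\epsilon/2,1-\epsilon/2]$, some $\chi\in[1,4]$, and some $f$ with
\begin{equation}\label{eq:f}
(1-\epsilon)\min(y^-,1)\le f\le\min(ny^-,1).
\end{equation}
\end{lemma}

\begin{proof}
Episodes have bounded length, which gives the first claim. For given actions, the TD errors are Lipschitz in the weights. We may therefore evaluate them at $\theta^{(k)}$, changing the total update by at most $C\alpha_k^2$. Actions are still chosen with the actual weights. Let $p$ be the probability of going right.

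\emph{Left episodes.} The TD errors of Sarsa are $\pm Ky-b$ and $\mp Ky$. Per unit step-size, $y$ changes by $-K^2y$ and $b$ changes by $\beta(\pm(1-\lambda)Ky-b)$. The mean of $\pm y$ is within $C\alpha_k$ of $(1-\epsilon)|y|$. For Q-learning the first TD error is $K|y|-b$ instead. The weights $w$ and $u$ do not change. This accounts for the terms with factor $1-p$.

\emph{Right episodes.} Here $b$ does not change. Let $\bar x_t$ and $\bar\xi_t$ be the first two coordinates of the feature vector and the trace. Put $\Delta_t=\bar x_{t+1}-\bar x_t$, with $\bar x_{-1}=\bar x_T=0$. There are $4L^2$ ramp steps of size $1/L$ and a bounded number of other steps, each of size $O(n)$. Hence $\sum_t|\Delta_t|^2=O(n^2)$.

Let $\mathsf C$ and $\mathsf D$ be visited at times $\tau'+1$ and $\tau+1$, and let $I$ be the action taken at $\mathsf D$. Then
\begin{equation}\label{eq:td}
\delta_t=\Delta_t\cdot z+
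\begin{cases}
H' & t=\tau',\\
(2-g_I)u-\theta_2^*+H & t=\tau,\\
(2-g_I)(1-u) & t=\tau+1,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
For Sarsa, $H'=H=0$. For Q-learning, $H'$ and $H$ are the largest estimate minus the estimate of the chosen action, at $\mathsf C$ and at $\mathsf D$ respectively.

The definition of $m_j$ gives $\sum_{t>\tau}\lambda^{t-\tau-1}\Delta_t=0$. The fourth feature is nonzero only at time $\tau+1$. So $u$ changes by $M^2(2-g_I)^2(1-u)$ per unit step-size, which gives $\dot u$.

For $z$, we first treat the term $\Delta_t\cdot z$ in \eqref{eq:td}. Let $S=\sum_{t\ge0}\bar x_t\Delta_t^\top$. Telescoping $\bar x_t\bar x_t^\top$ gives
\[
S+S^\top=-\sum_{t\ge-1}\Delta_t\Delta_t^\top=O(n^2).
\]
For $t\ge0$, the second coordinate of $\Delta_t$ is $-1$ at $t=\tau$ and zero otherwise, so $S_{12}=-L$. Thus $Sz=L(-w,y)+O(n^2\rho)$. Summation by parts gives
\[
(1-\lambda)\bar\xi_t=\bar x_t-o_t,\qquad o_t=\sum_{i=-1}^{t-1}\lambda^{t-i}\Delta_i ,
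\]
and $\sum_t|o_t|^2=O(n^2)$ by Young's convolution inequality. By Cauchy--Schwarz, in every right episode
\[
\sum_{t\ge0}\bar\xi_t\,(\Delta_t\cdot z)=\Lambda(-w,y)+O(n^2\rho).
\]

It remains to treat the three extra terms in \eqref{eq:td}. The formula for the trace shows that $\bar\xi_{\tau'}=(-\Lambda,0)+O(n)$, and that $\bar\xi_\tau$ and $\bar\xi_{\tau+1}$ are $(\Lambda,0)+O(n)$. We set $u=1$ in these terms, including inside $H$, at a cost of $O(\Lambda\nu)$. The term at $\tau+1$ then vanishes.

Let $j$ be the actual greedy action at $\mathsf D$, and put $\nu'=2\nu+C\alpha_k$. The estimate of action $i$ at $\mathsf D$ exceeds that of action $i-1$ by $-y-ud_i$. Comparing $j$ with its neighbours gives $2d_j\le2y^-+\nu'$ if $j>0$, and $d_{j+1}\ge y^--\nu'$ if $j<n$. We also have $g_j\le2d_j$ for $j>0$, $g_j=d_{j+1}-2^{-n}$ for $j<n$, and $g_n=1-2^{-n}$. Therefore
\begin{equation}\label{eq:g}
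\min(y^-,1)-2^{-n}-\nu'\le g_j\le\min(2y^-+\nu',1).
\end{equation}

Condition on the history just before each choice, which determines the corresponding trace. For Sarsa, the extra term at $\tau$ has mean $-(1-\epsilon)g_j$. For Q-learning, since the $d_i$ increase, we have $\max_i(-g_i-iy)=ny^--\sum_i\min(d_i,y^-)$. Up to an error $\nu'$, the means at $\tau$ and $\tau'$ are then respectively
\[
-(1-\epsilon)g_j+\epsilon\Big(ny^--\sum_i\min(d_i,y^-)+\frac{ny}2\Big)
\qquad\text{and}\qquad
\epsilon\Big(ny^-+\frac{ny}2\Big).
\]
All of these means are $O(n\rho+\nu')$, so the $O(n)$ parts of the traces contribute $O(n^2\rho+n\nu')$. The leading parts contribute the mean of $-\Lambda(f_0,0)$, up to $O(\Lambda\nu')$, where
\[
f_0=(1-\epsilon)g_j\ \text{ for Sarsa},\qquad
f_0=(1-\epsilon)g_j+\epsilon\sum_i\min(d_i,y^-)\ \text{ for Q-learning}.
\]
By \eqref{eq:g} and $0\le\sum_i\min(d_i,y^-)\le\min(ny^-,1)$, the mean of $f_0$ is within $2^{-n}+\nu'$ of the interval \eqref{eq:f}. Take $f$ to be the nearest point of that interval.
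\end{proof}

\subsection*{From Expected to Sampled Updates}
The next lemma is a version of the standard lock-in argument of stochastic approximation \citep[Chapter~4]{borkar}. It does not require the expected update to be continuous. We write $\E_k$ for expectation given the history before episode $k$.

\begin{lemma}\label{lem:barrier}
Let $X_1,\dots,X_m$ be continuous functions of the weights, let $\zeta>0$, and let $\ell_i\le h_i$ satisfy $X_i(\theta^{(0)})\ge\ell_i$. Suppose that $\K=\{\theta:X_i(\theta)\ge\ell_i-\zeta\text{ for all }i\}$ is compact and that each $X_i$ is smooth near $\K$. Suppose also that there is $c>0$ such that, whenever $\theta^{(k)}\in\K$, we have $|\theta^{(k+1)}-\theta^{(k)}|\le C\alpha_k$ and
\[
\nabla X_i(\theta^{(k)})\cdot\E_k[\theta^{(k+1)}-\theta^{(k)}]\ge c\alpha_k-C\alpha_k^2
\quad\text{for each $i$ with }X_i(\theta^{(k)})\le h_i .
\]
Then, with probability at least $1-C'\sum_k\alpha_k^2$, all $\theta^{(k)}$ lie in $\K$ and $\liminf_kX_i(\theta^{(k)})\ge h_i$ for all $i$. The constant $C'$ does not depend on $\theta^{(0)}$ or the step-sizes.
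\end{lemma}

\begin{proof}
By enlarging $C'$ we may assume that $\sup_k\alpha_k$ is small. Fix $i$, and put $Y_k=X_i(\theta^{(k)})$ and $D_k=Y_{k+1}-Y_k$. When $\theta^{(k)}\in\K$, Taylor's theorem gives $|D_k|\le C_1\alpha_k\le\zeta/2$, and also $\E_kD_k\ge c\alpha_k/2$ if $Y_k\le h_i$. The martingale
\[
N_k=\sum_{t<k}\mathbf 1\{\theta^{(t)}\in\K\}\,(D_t-\E_tD_t)
\]
converges almost surely. By Doob's inequality, $\sup_k|N_k|\le\zeta/4$ except with probability at most $16C_1^2\zeta^{-2}\sum_k\alpha_k^2$. We work on the event that both statements hold for every $i$.

Suppose that the iterates before time $k$ lie in $\K$ and that $Y_k\le h_i$. Let $j$ be the least index with $Y_j,\dots,Y_k\le h_i$. Either $j=0$ and $Y_j\ge\ell_i$, or $Y_j\ge h_i-C_1\alpha_{j-1}$. Moreover,
\[
Y_k\ge Y_j+\frac c2\sum_{j\le t<k}\alpha_t+N_k-N_j .
\]
Hence $Y_k\ge\ell_i-\zeta$, and by induction the iterates never leave $\K$. Now let $k\to\infty$ along times with $Y_k\le h_i$. Since $\sum_t\alpha_t=\infty$, the displayed inequality forces $j\to\infty$. Then $N_k-N_j\to0$, and the same inequality gives $\liminf_kY_k\ge h_i$.
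\end{proof}

\subsection*{Trapping the Greedy Policy}
\begin{proof}[Proof of Theorem~\ref{thm:rl}(ii)]
Let $\psi=yw/\rho$, with $\psi=0$ at $z=0$. Then $|\psi|\le\rho/2$, and $\nabla\psi=(w^3,y^3)/\rho^3$ has norm at most one. Put $\sigma=y/\rho$, $\sigma^-=y^-/\rho$ and $G=(-w-f,y)$. Since $f=0$ when $y\ge0$,
\begin{equation}\label{eq:der}
\nabla\rho\cdot G=\sigma^-f,\qquad \nabla w\cdot G=\rho\sigma,\qquad
\big|\nabla\psi\cdot G-\rho(2\sigma^2-1)\big|\le f .
\end{equation}
Let $V=\rho+n^{-3}(w-\psi/2)$, so that $\rho/2\le V\le2\rho$, and let $\zeta=2^{-n/2}$. We apply Lemma~\ref{lem:barrier} to
\begin{align*}
X_1&=-\nu^2, & h_1&=-1,\\
X_2&=V-\zeta^2\nu^2, & h_2&=12,\\
X_3&=b-2\rho-\psi-\zeta^2\nu^2, & h_3&=0,\\
X_4&=-\rho-n^{-5}\psi,\\
X_5&=-b,
\end{align*}
with $h_4$ and $h_5$ chosen below. The function $X_2$ makes the oscillation grow, and $X_3$ keeps $b$ above it. The other three keep the weights bounded. Let $\Theta$ be the compact set of initial weights allowed in the theorem, and let $\ell_i=\min(h_i,\min_\Theta X_i)$. Note that $0\in\Theta$, because $\hat q(\mathsf A,\mathsf r)=\theta_2^*\ge1$ on $\mathcal P$.

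\emph{The set $\K$.} Both $Ly+2u$ and $Ly$ are values of $\hat q$, so $|u|\le1/\eta$ on $\Theta$. Setting $z$ to zero changes $\hat q$ by at most $2L\rho$, so $\rho\ge\eta/(2L)$ on $\Theta$. For large $n$, the constraint on $X_1$ gives $\nu^2\le(1+1/\eta)^2+\zeta\le1/\zeta$ on $\K$. Also $\ell_2\ge\min(12,\eta/(4L)-\zeta)\ge5\zeta$, so $V\ge4\zeta$ on $\K$. Thus, whatever $h_4$ and $h_5$ are,
\begin{equation}\label{eq:K}
\zeta^2\nu^2\le\zeta\quad\text{and}\quad\rho\ge2\zeta\qquad\text{on }\K .
\end{equation}
The constraint on $X_4$ bounds $\rho$, and those on $X_3$ and $X_5$ bound $b$. So $\K$ is compact, and the $X_i$ are smooth near it.

Write $\dot X_i$ for the derivative of $X_i$ along $(\dot z,\dot b,\dot u)$. By Lemma~\ref{lem:drift}, it suffices to bound $\dot X_i$ below by a positive constant on $\K\cap\{X_i\le h_i\}$.

\emph{The function $X_1$.} We have $\dot X_1\ge\epsilon M^2\nu^2$, which suffices when $\nu\ge1$.

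This also shows that the term $-\zeta^2\nu^2$ contributes at least $\epsilon2^n(\Lambda\nu)^2$ to $\dot X_2$ and $\dot X_3$. Completing the square, it absorbs the error $O(\Lambda\nu)$ at a cost of $O(2^{-n})$. By \eqref{eq:K}, $\Lambda2^{-n}\le\Lambda\zeta\rho\le\rho$ for large $n$. As $K^2=n^4$, we obtain
\begin{equation}\label{eq:red}
\dot X_2\ge p\Lambda\,\nabla V\cdot G-O(n^4\rho),\qquad
\dot X_3\ge\dot b-p\Lambda\,\nabla(2\rho+\psi)\cdot G-O(n^4\rho).
\end{equation}

\emph{The function $X_2$.} By \eqref{eq:der},
\[
\nabla V\cdot G\ge\sigma^-f+n^{-3}\Big[\rho\big(\tfrac12+\sigma-\sigma^2\big)-\tfrac f2\Big].
\]
If $X_2\le12$ then $\rho\le26$, so \eqref{eq:f} gives $f\ge(1-\epsilon)\rho\sigma^-/26$. It also gives $f/2\le n\rho\sigma^-/2\le\rho\big(\frac18+\frac{n^2}2(\sigma^-)^2\big)$. Finally, $\frac12+\sigma-\sigma^2\ge\frac14-2(\sigma^-)^2$ on $[-1,1]$. For large $n$, therefore,
\[
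\nabla V\cdot G\ge\rho\Big[\frac1{8n^3}+(\sigma^-)^2\Big(\frac{1-\epsilon}{26}-\frac2{n^3}-\frac1{2n}\Big)\Big]\ge\frac{\rho}{8n^3}.
\]
By \eqref{eq:red}, $\dot X_2\ge\epsilon n^5\rho/16-O(n^4\rho)\ge\rho\ge2\zeta$.

\emph{The function $X_3$.} If $X_3\le0$, then \eqref{eq:K} gives $b\le\frac52\rho+\zeta\le3\rho$. So $\dot b\ge\frac\epsilon2\beta\kappa K|y|-3\beta\rho$. By \eqref{eq:f} and \eqref{eq:der},
\[
\nabla(2\rho+\psi)\cdot G\le\rho(2\sigma^2-1)+3f\le-\rho+(3n+2)|y| .
\]
Substituting in \eqref{eq:red} and using $\beta=\epsilon\Lambda/12$, for large $n$,
\[
\dot X_3\ge\Lambda|y|\Big(\frac{\epsilon^2\kappa n^2}{24}-3n-2\Big)+\frac{\epsilon\Lambda\rho}4-O(n^4\rho)\ge\rho\ge2\zeta .
\]

\emph{The functions $X_4$ and $X_5$.} Here we retain the term $-(1-p)K^2(y,0)$ of $\dot z$. Using \eqref{eq:der} and $f\le1$, for large $n$,
\[
\dot X_4\ge\frac{\epsilon n^3}2\rho+\Big(\frac{\epsilon n^4}2-\frac{2n^3}{1-\lambda}\Big)\rho\sigma^2-O\big(n^2\rho+\Lambda(1+\nu)\big)\ge\rho-O\big(\Lambda(1+\nu)\big).
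\]
By \eqref{eq:K}, $\nu$ is bounded. We can therefore choose $h_4$ so negative that $X_4\le h_4$ implies $\dot X_4\ge1$. This fixes an upper bound $\rho_{\max}$ for $\rho$ on $\K$. With $h_5=-K\rho_{\max}-1$, the condition $X_5\le h_5$ implies $\dot X_5\ge\epsilon\beta/2$.

\emph{The greedy action.} Lemma~\ref{lem:barrier} now applies. With the stated probability the weights are bounded, $\liminf\rho\ge6$, and $\liminf(b-2\rho-\psi)\ge0$. Since $\theta_2^*\le2$,
\[
\hat q(\mathsf A,\mathsf l)-\hat q(\mathsf A,\mathsf r)=b-w-\theta_2^*\ge(b-2\rho-\psi)+\frac\rho2-2 ,
\]
and the right side has lower limit at least $1$. Movement within an episode tends to zero. So from some episode onward every greedy policy goes left and has return $0$.
\end{proof}

The harmful decision here is not based on rarely trained estimates. Each of the two actions at $\mathsf A$ is taken with probability at least $\epsilon/2$ in every episode, and $\epsilon$ may be close to one. Moreover, fully evaluating any one $\epsilon$-soft policy with these features and then greedifying would give an optimal policy immediately.

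\section{Conclusion}
An approximator that represents every value function exactly does not protect AVI, Sarsa($\lambda$) or Q-learning from the worst policy. For AVI and Sarsa(0) it does remove bad fixed points, but the algorithms need not approach a fixed point. Greedification at one state can sustain an error that greedification at another turns into a permanent mistake. Any guarantee for these algorithms must therefore use more than realizability and exploration. Possible additions are closure under the Bellman operator, or policy changes that are slow relative to evaluation.

Theorem~\ref{thm:rl} has limits. It gives high probability rather than probability one, and it excludes a thin set of initializations. Its MDP depends on $\epsilon$, $\lambda$ and $\eta$, its episodes are very long, and its features differ greatly in scale. It does not cover $\lambda=1$. We leave open whether the same outcome occurs with full Monte Carlo returns, and how short the episodes can be made.

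\begin{thebibliography}{99}
\bibitem[Baird(1995)]{baird} L. Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem[Bertsekas and Tsitsiklis(1996)]{ndp} D. Bertsekas and J. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem[Borkar(2008)]{borkar} V. Borkar. \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.
\bibitem[Chen(2026)]{chen} Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.
\bibitem[de Farias and Van Roy(2000)]{defarias} D. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. \emph{Journal of Optimization Theory and Applications}, 105, 2000.
\bibitem[Gopalan and Thoppe(2022)]{gopalan} A. Gopalan and G. Thoppe. Does DQN learn? arXiv:2205.13617, 2022.
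\bibitem[Gordon(1996)]{gordon96} G. Gordon. Chattering in SARSA($\lambda$). CMU Learning Lab internal report, 1996.
\bibitem[Lattimore et~al.(2020)]{lattimore} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Lim and Lee(2025)]{lim} H.-D. Lim and D. Lee. Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration. arXiv:2504.10865, 2025.
\bibitem[Mehta and Meyn(2026)]{mehta} P. Mehta and S. Meyn. Optimistic training and convergence of Q-learning. arXiv:2602.06146, 2026.
\bibitem[Oliviers and Vinnicombe(2026)]{oliviers} O. Oliviers and G. Vinnicombe. Exploring starts are not enough: Counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247, 2026.
\bibitem[Sutton and Barto(2018)]{sb} R. Sutton and A. Barto. \emph{Reinforcement Learning: An Introduction}. Second edition, MIT Press, 2018.
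\bibitem[Thrun and Schwartz(1993)]{thrun} S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. \emph{Connectionist Models Summer School}, 1993.
\bibitem[Tsitsiklis and Van Roy(1996)]{tvr96} J. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning}, 22, 1996.
\bibitem[Tsitsiklis and Van Roy(1997)]{tvr97} J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42, 1997.
\bibitem[van der Laan and Kallus(2025)]{vdl} L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2025.
\bibitem[Young and Sutton(2020)]{young} K. Young and R. Sutton. Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268, 2020.
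\end{thebibliography}

\end{document}
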